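# Three Walks per Unit: The Effective Width of Sparse Networks Built from Random Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

PHEW sparsifies a network at initialization by keeping the edges crossed by weight-biased random walks. It is motivated by two properties: wide layers, and a large path kernel trace, which serves as a proxy for the Neural Tangent Kernel (NTK). We ask how wide a PHEW network is from the point of view of its NTK. In a dense ReLU network, the NTK trace follows the path kernel trace until the depth is comparable to the width. We therefore call the depth at which the two separate the *effective width*. For $cn$ forward walks through layers of $n$ units, with $c>1$, we prove that the effective width is $n^{\zeta}$ up to logarithmic factors. The exponent is $0$ for $c\le 2e^{1-\gamma}-1\approx2.05$, where $\gamma$ is Euler's constant, and it is $1$ for $c\ge3$. In between, it is the positive root of $\Gamma(2+\zeta)=((1+c)/2)^{\zeta}$. For uniform walks the two thresholds move to about $3.15$ and $5$. Thus, at three walks per unit, the weight bias raises the effective width from polylogarithmic to nearly linear, a gain that no rescaling of the layers can reproduce.

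## 1 Introduction

Sparse subnetworks that train well already exist at initialization (Frankle & Carbin, 2019). They can be sought with a little data, as in SNIP (Lee et al., 2019) and GraSP (Wang et al., 2020), or with none, as in SynFlow (Tanaka et al., 2020). Gebhart et al. (2021) factored the NTK (Jacot et al., 2018) through a data-independent *path kernel* and proposed its trace as a pruning objective. Patil & Dovrolis (2021) observed that pursuing this objective produces narrow layers, which hurts accuracy (see also Golubeva et al., 2021). Their method, PHEW, keeps a union of random walks. Later methods balance the numbers of retained units and paths explicitly (Pham et al., 2023).

In this line of work, width is a count of units. PHEW spreads $W$ walks evenly over the $n$ units of a layer, and $W>n$ is offered as the condition for preserving width. Our goal is to find out when the resulting network also *behaves* like a network of width $n$, in the sense that the path kernel still describes its NTK.

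The closest results concern dense networks. Hanin & Nica (2020a; 2020b) proved that gradients and the NTK of a ReLU network with $L$ layers fluctuate according to the ratio $L/n$. Their weights are drawn from a fixed law without atoms, which excludes masks of bounded degree. Joint depth-width scaling has since been studied for convolutional networks (Matveev et al., 2026). Pruning masks have been analyzed through graphon limits (Pham et al., 2026), a framework for degrees that grow with the width. We know of no earlier result that determines the depth scale of a bounded-degree network.

A separate literature studies sums of random products over the paths of a tree. There, an $x\log x$ condition decides whether the normalized sum survives, and a moment condition decides whether it is square integrable (Kahane & Peyrière, 1976; Biggins, 1977; Derrida & Spohn, 1988). Our two thresholds are these classical conditions for a suitable tree. Fractional powers of the population size appear as time scales in heavy-tailed genealogies (Schweinsberg, 2003) and in semi-pushed fronts (Birzu et al., 2018; Tourniaire, 2024), and logarithmic scales appear in pulled fronts (Brunet & Derrida, 1997). These works suggested the form of our answer. They do not apply directly, because in a PHEW network paths merge, signed contributions cancel, and the graph depends on the weights.

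We first show that, for any mask chosen without looking at signs, the NTK trace falls far below its path kernel prediction once the depth greatly exceeds the width. Dense networks attain this limit. We then determine the corresponding depth for PHEW, for every strength of the weight bias. Finally, we compare PHEW with uniform walks and with narrow dense networks of the same size. All results are theoretical and concern the network at initialization.

## 2 Background

### 2.1 The NTK trace and the path kernel trace

Consider a bias-free MLP $f:\mathbb R^n\to\mathbb R^n$ with $L\ge1$ hidden ReLU layers of $n$ units and a linear output layer. The weight from unit $i$ of layer $l-1$ to unit $j$ of layer $l$ is $\theta^{[l]}(j,i)\sim\mathcal N(0,\sigma_l^2)$. The weights are independent and the variances $\sigma_l^2>0$ are arbitrary. A mask retains some of the edges.

Fix an input $x\in\{-1,1\}^n$. For an input-output path $p$ of the masked network, let $\pi_p$ be the product of its weights. The traces of the NTK at $x$ and of the path kernel are

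$$
\operatorname{Tr}\Theta=\sum_{k=1}^n\sum_{e\text{ retained}}\Big(\frac{\partial f^k(x)}{\partial\theta_e}\Big)^2,
\qquad
\operatorname{Tr}\Pi=\sum_p\sum_{e\in p}\Big(\frac{\pi_p}{\theta_e}\Big)^2 .
$$

Each ReLU passes its signal half of the time, so the natural comparison is

$$
R=\frac{2^L\operatorname{Tr}\Theta}{\operatorname{Tr}\Pi}.
$$

### 2.2 PHEW and its bias exponent

Fix $c>1$ and $\beta\ge0$. Start $W=\lceil cn\rceil$ walks at the inputs, in round-robin order. Given the weights, the walks are independent, and each moves from $i$ to $j$ with probability

$$
Q^{[l]}(j,i)=\frac{|\theta^{[l]}(j,i)|^\beta}{\sum_{j'}|\theta^{[l]}(j',i)|^\beta}.
$$

The mask retains every edge that some walk crosses. PHEW is the case $\beta=1$, and uniform walks are the case $\beta=0$. The paths counted by $\operatorname{Tr}\Pi$ include those that switch from one walk to another.

As in the lemmas of Patil & Dovrolis (2021), all our walks run forward. Their implementation also uses backward walks, which we do not analyze.

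## 3 Depth as a measure of width

Call a mask *sign-blind* if it is chosen from the weight magnitudes and independent randomness. PHEW, SynFlow, SynFlow-L2 and magnitude pruning are all sign-blind.

**Proposition 1:**

*(i) Suppose that a sign-blind mask retains at least one path, and $n_l$ units of hidden layer $l$. Conditionally on the mask and the magnitudes,*

$$
\mathbb E R=1,\qquad \mathbb E\sqrt R\le\exp\Big(-\frac1{12}\sum_{l=1}^L\frac1{n_l}\Big).
$$

*(ii) In the dense network, $R\to1$ in probability if $L/n\to0$.*

The proof is in Appendix A.2. It is an elementary counterpart, for the ratio $R$, of the depth-to-width law of Hanin & Nica.

**Summary:** On average over signs, the path kernel predicts the NTK trace exactly. In a very deep network, however, that average comes from rare sign patterns and the typical $R$ is close to zero. For a dense network, the change occurs at a depth of the order of the width. We call the depth at which it occurs the *effective width*. No sign-blind mask has effective width of larger order than $n$.

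## 4 The effective width of PHEW networks

Let $a=(1+\beta)/2$, and let $A$ be a Gamma variable with shape $a$ and mean $1$. This is the limiting law of the normalized squared weight of an edge chosen by a walk. For $0<z\le1$ define

$$
g(z)=\big(\mathbb E A^{1+z}\big)^{1/z}=\frac1a\Big(\frac{\Gamma(a+1+z)}{\Gamma(a+1)}\Big)^{1/z},
$$

and set $g(0)=\exp\mathbb E[A\log A]$. The function $g$ is continuous and strictly increasing. For $\mu>0$ let

$$
\zeta(\mu)=\begin{cases}0,&\mu\le g(0),\\ g^{-1}(\mu),&g(0)<\mu<g(1),\\ 1,&\mu\ge g(1).\end{cases}
$$

**Theorem 1:** *Fix $c>1$ and $\beta\ge0$ with $1+c>g(0)$. Put $\zeta=\zeta((1+c)/2)$, $\zeta'=\zeta(1+c)$ and $\ell=(\log n)^{13+6\beta}$. As $n\to\infty$, the following limits hold in probability, for any variances $\sigma_l^2$.*

*(a) If $L\le n^\zeta/\ell$, then $R\to1$.*

*(b) If $L\ge n^\zeta\ell$, then $R\to0$.*

*(c) If $L\le n^{\zeta'}/\ell$, then*

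$$
\frac{\operatorname{Tr}\Pi}{W\big((1+\beta)(1+c)\big)^L\sum_{r=1}^{L+1}\prod_{l\ne r}\sigma_l^2}\to1 .
$$

The condition $1+c>g(0)$ is automatic for PHEW. For uniform walks it reads $c>1.074\ldots$. Part (a) is empty when $\zeta=0$. We have not optimized the power of the logarithm.

For PHEW, $g(z)=\Gamma(2+z)^{1/z}$, which gives the exponent stated in the abstract. Moreover, $\zeta'=1$ for every $c>1$. So *the path kernel trace gives no warning of the transition*: it follows one smooth formula up to nearly linear depth, even when the NTK has separated from it at polylogarithmic depth. A count of units also misses the transition. By Lemma 2, with high probability each of the first $n$ layers retains at least $n/\operatorname{polylog}n$ units.

**Where the exponent comes from:** The following picture is heuristic. A unit entered by one walk holds about $c$ others, so a path has about $1+c$ continuations. The ReLU removes half of them, leaving $\mu=(1+c)/2$. Each step multiplies the normalized squared signal by $A/\mu$. The probability that a single signal grows by a factor $t$ then decays like $t^{-(1+\zeta)}$, where $\mathbb E A^{1+\zeta}=\mu^\zeta$. A layer holds about $n$ signals of size $1/n$. Hence one of them takes over the network about once every $n^\zeta$ layers.

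**How the proof works:** We replace the ReLUs by independent gates (Appendix A.1). Below the critical depth, we control a moment of order just under $1+\zeta$ (Appendices A.3 and A.4). Above it, we show that takeovers make a fractional moment decay, and we bound the path kernel from below at every retained unit (Appendix A.5).

## 5 Comparisons

The exponent reaches the value $z$ at $c=2g(z)-1$. Table 1 lists three cases.

| Walks | $\zeta=0$ up to | $\zeta=1/2$ at | $\zeta=1$ from |
|---|---|---|---|
| Uniform, $\beta=0$ | $e^{2-\gamma}-1\approx3.149$ | $16/\pi-1\approx4.093$ | $5$ |
| PHEW, $\beta=1$ | $2e^{1-\gamma}-1\approx2.052$ | $9\pi/8-1\approx2.534$ | $3$ |
| Squared bias, $\beta=2$ | $\approx1.693$ | $\approx2.018$ | $7/3$ |

*Table 1: Critical numbers of walks per unit.*

**Uniform walks:** Patil & Dovrolis (2021) showed that one PHEW walk contributes about $2^L$ times more to the path kernel trace, in expectation, than one uniform walk. Theorem 1(c) confirms this factor for the whole network. It also shows that uniform walks obtain the same gain if every variance is doubled.

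The effective width reveals a gain of a different kind, since it does not depend on the variances. At $c=3$ it is nearly linear for PHEW and at most polylogarithmic for uniform walks. The bias helps because it makes the retained magnitudes *more alike*. For $c\ge5$ both methods have exponent $1$.

**Narrow dense networks:** A dense network with $W$ edges per layer has width about $\sqrt W$. By Proposition 1, this is also its effective width. With the same budget, PHEW is therefore effectively wider when $c>9\pi/8-1$. When $1<c<9\pi/8-1$, *the narrow dense network is effectively wider*, by a power of $W$.

**Choosing the number of units:** With a budget of $W$ edges per layer, $n=W/3$ units give PHEW an effective width of $W$ up to logarithms. Spreading the same edges over $W/2$ units leaves an effective width that is at most polylogarithmic. For a general bias, exponent $1$ holds exactly when $c\ge1+4/(1+\beta)$.

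## 6 Conclusion

We determined, up to logarithmic factors, the depth to which the path kernel trace describes the NTK trace of a network built from forward random walks. That depth is a power of the number of units, with an explicit exponent that varies continuously from zero to one. PHEW reaches exponent one at three walks per unit, while uniform walks need five.

Several questions remain open. 1) Can the logarithmic factors be removed, and does $R$ have a limit law at the critical depth? 2) Do the thresholds persist when forward and backward walks are mixed? 3) How do normalization layers and skip connections change the exponent? 4) How does the effective width affect training?

## A Proofs

Throughout, $n$ is large. The letters $C$ and $\delta$ denote positive constants that depend only on $c$ and $\beta$ and may change from line to line.

Rescaling a layer changes neither the walks nor the activation pattern. We may therefore use standard normal weights and write

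$$
\operatorname{Tr}\Theta=\sum_{r=1}^{L+1}\alpha_r\Theta_r,\qquad \operatorname{Tr}\Pi=\sum_{r=1}^{L+1}\alpha_r\Pi_r,\qquad \alpha_r=\prod_{l\ne r}\sigma_l^2. \tag{1}
$$

Here $\Theta_r$ collects the squared derivatives with respect to the retained weights of layer $r$. Also $\Pi_r=\sum_p\prod_{l\ne r}\theta_{p,l}^2$, where $\theta_{p,l}$ is the weight of $p$ in layer $l$.

### A.1 Replacing ReLUs by gates

In the *gated network*, each hidden unit multiplies its input by an independent Bernoulli$(1/2)$ variable $\xi$. The next lemma adapts the sign-flipping argument of Hanin & Nica (2020a) to masks, where a pre-activation can be exactly zero.

**Lemma 1:** *For a sign-blind mask, the joint law of the mask, the magnitudes and $(\Theta_r)_r$ is the same in the ReLU network and in the gated network.*

**Proof:** Condition on the mask and the magnitudes. Take a gated network with independent uniform signs $\epsilon$, pre-activations $\tilde z_j$ and activations $\tilde h_j=\xi_j\tilde z_j$. For each hidden unit set $\eta_j=(2\xi_j-1)\operatorname{sgn}\tilde z_j$, with $\operatorname{sgn}0=1$. On inputs and outputs set $\eta_j=1$.

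Revealing the gates layer by layer shows that, given $\epsilon$, the hidden $\eta_j$ are independent uniform signs. So they are independent of $\epsilon$, and the signs $\eta_j\epsilon(j,i)\eta_i$ are again independent and uniform.

Use these new signs in the ReLU network. By induction on the layer, hidden unit $j$ has pre-activation $\eta_j\tilde z_j=(2\xi_j-1)|\tilde z_j|$ and activation $\eta_j\tilde h_j$. The two outputs therefore agree.

For a fixed mask, signs and gates, each $\tilde z_j$ is a polynomial in the magnitudes. Almost surely it is either nonzero or the zero polynomial. Hence the agreement persists in a neighborhood of the magnitudes, and the squared derivatives agree too. ∎

From now on we work in the gated network. Let $\xi_p$ be the product of the gates along $p$. Averaging over signs removes all cross terms between distinct paths, so

$$
\mathbb E[\Theta_r\mid\text{mask, magnitudes, gates}]=\sum_p\xi_p\prod_{l\ne r}\theta_{p,l}^2. \tag{2}
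$$

All the quantities that we need come from one recursion. Start with unit vectors $y_i^{[0]}$ in a Euclidean space and set

$$
y_j^{[l]}=\xi_j^{[l]}\sum_i M^{[l]}_{ji}\,\epsilon^{[l]}_{ji}\,\omega^{[l]}_{ji}\,U^{[l]}_{ji}\,y_i^{[l-1]}. \tag{3}
$$

Here $M$ is the mask, and each $U^{[l]}_{ji}$ is a deterministic linear isometry into the space of layer $l$. We have $\omega^{[l]}=|\theta^{[l]}|$, except in at most one *exceptional* layer, where $\omega^{[l]}=1$. Hidden gates equal one with probability $q\in\{1/2,1\}$, and output gates equal one.

Let $e_{ji}$ be the standard basis of $\mathbb R^{n\times n}$. We use three instances of (3).

- Take $q=1/2$ and $y^{[0]}=x$, with exceptional layer $r$. Let $U^{[r]}_{ji}t=te_{ji}$, and let all other $U$ be identities. From layer $r$ on, $y_j^{[l]}$ is the gradient of unit $j$ with respect to the magnitudes of layer $r$. So $\sum_j\|y_j^{[L+1]}\|^2=\Theta_r$.
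- Take $q=1$, exceptional layer $r$, and $U_{ji}y=y\otimes e_{ji}$ in every layer. Distinct paths are then orthogonal, so $\sum_j\|y_j^{[L+1]}\|^2=\Pi_r$.
- Take the same tensor maps and no exceptional layer. Then $\|y_j^{[l]}\|^2$ is a sum over the paths from the inputs to unit $j$ of layer $l$. We write it as $X_l(j)=\sum_p\xi_p\pi_p^2$ when $q=1/2$, and as $Y_l(j)=\sum_p\pi_p^2$ when $q=1$.

### A.2 The ceiling on effective width

**Proof of Proposition 1:** (i) Let $\nu(p)$ be the share of path $p$ in $\operatorname{Tr}\Pi$. Define

$$
G_l=\sum_p\nu(p)\prod_{t\le l}2\xi_{p,t},
$$

where $\xi_{p,t}$ is the gate of $p$ in layer $t$. By (1) and (2), $G_L$ is the conditional mean of $R$ given the gates. Thus $\mathbb ER=1$, and $\mathbb E\sqrt R\le\mathbb E\sqrt{G_L}$.

If $G_{l-1}>0$, then $G_l=G_{l-1}(1+D)$ with $D=\sum_jw_j(2\xi_j^{[l]}-1)$. Here $w$ is a probability vector on at most $n_l$ units, determined by the earlier gates. So $|D|\le1$, and conditionally $\mathbb ED=0$ and $\mathbb ED^2\ge1/n_l$. On $[-1,1]$ we have $\sqrt{1+D}\le1+D/2-D^2/12$. Iterating gives the bound.

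(ii) In (3) with the full mask, put $\mathcal E_l=\sum_j\|y_j^{[l]}\|^2$. Given the previous layers, the terms of $\mathcal E_l$ are independent. Each has mean $q\mathcal E_{l-1}$ and second moment at most $3q\mathcal E_{l-1}^2$, with $q$ replaced by $1$ at the output. Hence $\mathcal E_{L+1}/(q^Ln^{L+2})$ has mean one and variance at most $(1+6/n)^{L+1}-1$. Apply this to every $\Theta_r$ and $\Pi_r$, and use (1). ∎

### A.3 One layer of walks

Let $\mathcal F_l$ be generated by the weights, gates and walk steps up to layer $l$. In this subsection we condition on $\mathcal F_{l-1}$ and drop the layer index.

Write $k_i$ for the number of walks at unit $i$ of layer $l-1$, and $k'_j$ for the number at unit $j$ of layer $l$. Let $N_{ji}$ count the walks that cross from $i$ to $j$, so that $M_{ji}=\mathbf 1\{N_{ji}\ge1\}$.

The outgoing weights of unit $i$, together with the steps of its walks, form the *data of $i$*. The data of different units are independent, and their laws are invariant under permutations of the targets. In particular, $O_{ji}=k'_j-N_{ji}$ is independent of the data of $i$ and has mean $(W-k_i)/n$.

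Put $\bar c=W/n$ and $K=\lceil(\log n)^{2+\beta}\rceil$. A layer is *regular* if none of its units holds more than $K$ walks. Let $\theta_*$ have density proportional to $|t|^\beta e^{-t^2/2}$, so that $\theta_*^2$ has the law of $(1+\beta)A$.

**Lemma 2:** *Let $\theta_j$ and $Q_j$ be the outgoing weights and step probabilities of one unit. For every measurable $F\ge0$,*

$$
\mathbb E\Big[\Big(1-\frac{C|\theta_*|^\beta}{n}\Big)F(\theta_*^2)\Big]\le\mathbb E\sum_jQ_jF(\theta_j^2)\le\Big(1+\frac Cn\Big)\mathbb EF(\theta_*^2), \tag{4}
$$

$$
\mathbb E\sum_jQ_j^2F(\theta_j^2)\le\frac Cn\,\mathbb E\big[|\theta_*|^\beta F(\theta_*^2)\big]. \tag{5}
$$

*Moreover, whatever the positions of the walks in layer $l-1$,*

$$
\mathbb P\big(\max_jk'_j\ge K\big)\le n^{-10}. \tag{6}
$$

**Proof:** Let $b=\mathbb E|\theta_1|^\beta$ and $\bar S=\sum_{j\ge2}|\theta_j|^\beta/((n-1)b)$. The middle term of (4) equals

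$$
\mathbb E\Big[\frac{nb}{|\theta_*|^\beta+(n-1)b\bar S}\,F(\theta_*^2)\Big],
$$

with $\theta_*$ independent of $\bar S$. Jensen's inequality in $\bar S$ gives the lower bound.

The inequality of arithmetic and geometric means gives

$$
\mathbb E\bar S^{-2}\le b^2\big(\mathbb E|\theta_1|^{-2\beta/(n-1)}\big)^{n-1}\le b^2\big(\mathbb E|\theta_1|^{-1/2}\big)^{4\beta}.
$$

Since $\mathbb E(\bar S-1)^4\le C/n^2$, Cauchy–Schwarz yields $\mathbb E\bar S^{-1}=1+\mathbb E[(\bar S-1)^2/\bar S]\le1+C/n$. Dropping the chosen edge from the denominator now proves the upper bound in (4), and likewise (5).

Outside an event of superpolynomially small probability, every weight of the layer has magnitude at most $\log n$ and every denominator of $Q$ is at least $nb/2$. Given such weights, the walks are independent and each reaches $j$ with probability at most $C(\log n)^\beta/n$. Then $\mathbb P(k'_j\ge K)\le(C/\log^2n)^K$, and a union bound gives (6). ∎

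For $1\le\kappa\le2$ define $s_\kappa=\mathbb E\sum_jQ_j|\theta_j|^{2\kappa}$, and let $s=s_1$. By (4), uniformly in $\kappa$,

$$
s_\kappa=(1+O(1/n))\,(1+\beta)^\kappa\,\mathbb EA^\kappa. \tag{7}
$$

Set $\lambda_l=q(1+\bar c)s$ for $l\le L$, and $\lambda_{L+1}=s$. In the exceptional layer, replace $s$ and $s_\kappa$ by $1$. For the recursion (3), define

$$
u_j^{[l]}=\frac{\|y_j^{[l]}\|^2}{W\lambda_1\cdots\lambda_l},\qquad Z_l=\sum_jk_j^{[l]}u_j^{[l]},\qquad I_l=\sum_jk_j^{[l]}\big(u_j^{[l]}\big)^\kappa\qquad(l\le L),
$$

where $k_j^{[l]}$ counts the walks at unit $j$ of layer $l$. At the output, set $Z_{L+1}=\sum_ju_j^{[L+1]}$. Note that $Z_0=1$ and $I_0=W^{1-\kappa}$.

We use the inequality of von Bahr & Esseen (1965): martingale differences $d_t$ satisfy $\mathbb E|\sum_td_t|^\kappa\le2\sum_t\mathbb E|d_t|^\kappa$ for $1\le\kappa\le2$.

**Lemma 3:** *Conditionally on $\mathcal F_{l-1}$, the following hold for $1\le\kappa\le2$.*

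*(i) $\mathbb EZ_l\le Z_{l-1}$. If layer $l-1$ is regular, then also $\mathbb EZ_l\ge(1-CK/n)Z_{l-1}$.*

*(ii) For $l\le L$, we have $\mathbb EI_l\le mI_{l-1}+Cn^{1-\kappa}Z_{l-1}^\kappa$, where $m=(q(1+\bar c))^{1-\kappa}s_\kappa/s^\kappa$ is computed for a non-exceptional layer.*

*(iii) If layer $l-1$ is regular, then $\mathbb E|Z_l-\mathbb EZ_l|^\kappa\le CK^4I_{l-1}$.*

**Proof:** We have $\mathbb E\sum_jN_{ji}\omega_{ji}^{2\kappa}=k_is_\kappa$. Since $N-N(N-1)/2\le M\le N$, estimate (5) gives

$$
(1-Ck_i/n)\,k_is_\kappa\le\mathbb E\sum_jM_{ji}\omega_{ji}^{2\kappa}\le k_is_\kappa. \tag{8}
$$

Also $k'_jM_{ji}=N_{ji}+O_{ji}M_{ji}$. By the independence of $O_{ji}$,

$$
(1-Ck_i/n)(1+\bar c)\,k_is_\kappa\le\mathbb E\sum_jk'_jM_{ji}\omega_{ji}^{2\kappa}\le(1+\bar c)\,k_is_\kappa. \tag{9}
$$

(i) Average over signs and gates. Then use (9) with $\kappa=1$ for a hidden layer, and (8) for the output layer.

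(ii) For any vectors $v_i$ and independent uniform signs,

$$
\mathbb E\Big\|\sum_i\epsilon_iv_i\Big\|^4\le\sum_i\|v_i\|^4+3\sum_{i\ne i'}\|v_i\|^2\|v_{i'}\|^2 .
$$

The map $t\mapsto t^{\kappa/2}$ is concave and subadditive, so

$$
\mathbb E\Big\|\sum_i\epsilon_iv_i\Big\|^{2\kappa}\le\sum_i\|v_i\|^{2\kappa}+3\sum_{i\ne i'}\|v_i\|^\kappa\|v_{i'}\|^\kappa .
$$

Apply this to (3), multiply by $k'_j$, and sum over $j$. By (9), the diagonal terms contribute at most $mI_{l-1}$. This also holds in the exceptional layer, because $s_\kappa\ge s^\kappa$ by Jensen's inequality.

For $i\ne i'$ we have $k'_jM_{ji}M_{ji'}\le(2+O)N_{ji}N_{ji'}$, where $O$ counts the walks that arrive at $j$ from the remaining units. The three factors depend on independent data. Moreover, $\mathbb EO\le\bar c$ and $\mathbb E[N_{ji}\omega_{ji}^\kappa]\le Ck_i/n$. Writing $u_i=u_i^{[l-1]}$, the off-diagonal terms therefore contribute at most

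$$
\frac Cn\Big(\sum_ik_iu_i^{\kappa/2}\Big)^2\le\frac CnW^{2-\kappa}Z_{l-1}^\kappa\le Cn^{1-\kappa}Z_{l-1}^\kappa,
$$

where the first inequality is Hölder's.

(iii) Write $Z_l=\sum_jF_j$, where $F_j=k'_ju_j^{[l]}$ in a hidden layer and $F_j=u_j^{[l]}$ at the output. In both cases $F_j\le k'_ju_j^{[l]}$.

The variable $Z_l$ is a function of independent inputs: the data of each source, and the gate of each target. Reveal them one at a time. By the von Bahr–Esseen and Jensen inequalities, $\mathbb E|Z_l-\mathbb EZ_l|^\kappa$ is at most twice the sum, over inputs, of $\mathbb E|Z_l-Z_l^*|^\kappa$. Here $Z_l^*$ is obtained by resampling that input.

Resampling gate $j$ contributes at most $C\,\mathbb EF_j^\kappa$. Resampling source $i$ changes $F_j$ only for $j\in J_i\cup J_i^*$, the old and new target sets of its walks. Each set has at most $K$ elements. The set $J_i^*$ is independent of the original $F_j$, and it contains $j$ with probability at most $k_i/n$. By symmetry between the two copies and Hölder's inequality, source $i$ contributes at most

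$$
CK\,\mathbb E\sum_j(M_{ji}+k_i/n)F_j^\kappa .
$$

Summing over all inputs gives the bound $CK\,\mathbb E\sum_j(k'_j)^3\big(u_j^{[l]}\big)^\kappa$.

Let $d_j=\sum_iM_{ji}$. Then $k'_j\le Kd_j$, and convexity gives

$$
\big(u_j^{[l]}\big)^\kappa\le Cd_j^3\sum_iM_{ji}\omega_{ji}^{2\kappa}u_i^\kappa .
$$

The variable $d_j-M_{ji}$ is independent of the data of $i$. It is a sum of independent indicators with total mean at most $\bar c$, so its sixth moment is bounded. By (8), $\mathbb E\sum_j(k'_j)^3(u_j^{[l]})^\kappa\le CK^3I_{l-1}$. ∎

### A.4 Below the critical depth

**Lemma 4:** *Let $\mu=q(1+c)$ and $z=\zeta(\mu)$. Suppose that $z>0$ and $L\le n^z/K^6$. Then $\mathbb E|Z_t-1|\to0$, uniformly over $t\le L+1$ and over the choices made in (3).*

**Proof:** Take $\kappa=1+z-1/\log n$, so that $n^{1-\kappa}=e\,n^{-z}$. By (7),

$$
m=(1+O(1/n))\,\big(g(\kappa-1)/\mu\big)^{\kappa-1}.
$$

The function $t\mapsto\log\mathbb EA^{1+t}$ is smooth and strictly convex, and it vanishes at zero. Hence $(\log g)'(z)>0$. Since $\mu\ge g(z)$, we obtain $m\le1-\delta/\log n$.

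Let $\tau$ be the first $l\le L$ for which layer $l$ is irregular or $Z_l>2$, with $\tau=\infty$ if there is none. Lemma 3(ii) gives

$$
\mathbb E[I_l;\tau>l]\le m\,\mathbb E[I_{l-1};\tau>l-1]+Cn^{-z}.
$$

Since $I_0\le Cn^{-z}$, it follows that $\mathbb E[I_l;\tau>l]\le Cn^{-z}\log n$ for all $l\le L$.

Split $Z_{t\wedge\tau}-1$ into a martingale and a predictable part. By Lemma 3(i), the predictable part has absolute value at most $CLK/n=o(1)$. By Lemma 3(iii) and the von Bahr–Esseen inequality, the martingale has $\kappa$-th absolute moment at most

$$
CLK^4n^{-z}\log n\le C/K .
$$

Thus $\mathbb E|Z_{t\wedge\tau}-1|\to0$. By (6),

$$
\mathbb P(\tau\le t)\le\mathbb P(Z_{t\wedge\tau}>2)+Ln^{-10}\to0 .
$$

So $Z_t\to1$ in probability. Finally, $Z_t\ge0$ and $\mathbb EZ_t\le1$, whence $\mathbb E|Z_t-1|\le2\,\mathbb E(1-Z_t)_+\to0$. All these bounds are uniform. ∎

**Proof of Theorem 1(a) and (c):** Put $\lambda_*=(1+\bar c)s$, and note that $K^6\le\ell$. For the first instance of (3), $Z_{L+1}=2^L\Theta_r/(W\lambda_*^L)$. For the second, $Z_{L+1}=\Pi_r/(W\lambda_*^L)$.

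By Lemma 4, the second quantity tends to one in mean, uniformly in $r$, when $L\le n^{\zeta'}/\ell$. Since $L=o(n)$, (7) gives $\lambda_*^L\sim((1+\beta)(1+c))^L$. Now (1) proves (c).

If $L\le n^\zeta/\ell$, then both quantities tend to one in mean, because $\zeta\le\zeta'$. Now (1) proves (a). ∎

### A.5 Above the critical depth

When $\zeta=1$, Theorem 1(b) follows from Proposition 1(i). So assume $\zeta<1$. Since $g$ is strictly increasing and $1+c>g(0)$, we have $\zeta<\zeta'$. Set

$$
L_0=\lceil n^\zeta K^6\rceil .
$$

Then $L_0\le n^{\zeta'}/K^6$, and the hypothesis of (b) gives $L\ge L_0$.

We first bound the gated path sums from above. The proof uses the fractional-moment method and a many-to-one computation, both standard tools for branching random walks.

**Lemma 5:** *With probability tending to one, $\max_j2^{L_0}X_{L_0}(j)\le W\lambda_*^{L_0}e^{-\delta K^5}$.*

**Proof:** Use the instance of (3) that defines $X$. Put $\mu=(1+c)/2$ and $\lambda=\lambda_*/2$.

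*Reduction to one block.* Condition on $\mathcal F_l$, where layer $l$ is regular and $Z_l>0$. Let $B=Z_{l+T}/Z_l$, for a block length $T\le C\log^2n$ to be chosen. Lemma 3(i) gives $\mathbb EB\le1$. Since $\sqrt B=(1+B)/2-(\sqrt B-1)^2/2$,

$$
\mathbb E\sqrt B\le1-\tfrac18\,\mathbb E[B;B\ge4]. \tag{10}
$$

Let $w_i=u_i^{[l]}/Z_l$, so that $\sum_ik_iw_i=1$. Call a retained path starting in layer $l$ *open* if all its gates after layer $l$ equal one. For such a path $p$ starting at $i$, put $V_p=w_i\prod_{e\in p}(\theta_e^2/\lambda)$. Let $k(p)\ge1$ be the number of walks at its last unit. Summing over open paths of length $T$, we have $B=\sum_pk(p)V_p$. Therefore

$$
\mathbb E[B;B\ge4]\ge\mathbb E\sum_pk(p)V_p\mathbf 1\{V_p\ge4\}. \tag{11}
$$

*One step along a path.* Suppose that $k_i\le K$, and that $F\ge0$ vanishes above $\log^2n$. We claim that, whatever the positions of the other walks,

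$$
\mathbb E\sum_j\xi_jk'_j\mathbf 1\{k'_j\le K\}M_{ji}F(\theta_{ji}^2)\ge(1-n^{-1/2})\,\mu k_i\,\mathbb EF(\theta_*^2). \tag{12}
$$

To see this, keep only the terms with $N_{ji}=1$, for which $k'_j=1+O_{ji}$. By (6),

$$
\mathbb E[1+O_{ji};\,O_{ji}<K]\ge1+c-CK/n .
$$

Independently of $O_{ji}$, the event $N_{ji}=1$ has probability $k_iQ_j(1-Q_j)^{k_i-1}\ge k_i(Q_j-KQ_j^2)$ given the weights of $i$. Now (4), (5) and $\mathbb E\xi_j=1/2$ give (12).

*Iteration.* Define $\phi_T(v)=v\mathbf 1\{v\ge4\}$ and

$$
\phi_{t-1}(v)=\mu\,\mathbb E\big[\phi_t(v\theta_*^2/\lambda);\ \theta_*^2\le\log^2n\big].
$$

Sum $k(p)\phi_t(V_p)$ over the open paths of length $t$ whose units hold at most $K$ walks and whose squared weights are at most $\log^2n$. By (12), each increase of $t$ multiplies the expectation of this sum by at least $1-n^{-1/2}$. Hence the right side of (11) is at least $(1-o(1))\sum_ik_i\phi_0(w_i)$.

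Let $\tilde A_1,\tilde A_2,\dots$ be independent with the size-biased law of $A$, which is Gamma with shape $a+1$ and rate $a$. Put $S_T=\sum_{t\le T}\log(\tilde A_t/\mu)$ and $h=\log(10W)$.

By (7), $\theta_*^2/\lambda$ has the law of $(1+O(1/n))A/\mu$. The probability that some $(1+\beta)\tilde A_t$ with $t\le T$ exceeds $\log^2n$ is at most $n^{-10}$. So for $w\ge1/(2W)$,

$$
\phi_0(w)\ge(1-o(1))\,w\,\big(\mathbb P(S_T\ge h)-n^{-10}\big).
$$

The units with $w_i\ge1/(2W)$ carry at least half of $\sum_ik_iw_i$. Consequently,

$$
\mathbb E[B;B\ge4]\ge\tfrac14\big(\mathbb P(S_T\ge h)-n^{-10}\big). \tag{13}
$$

*Choice of $T$.* If $\zeta=0$, the increments of $S_T$ have mean $\log(g(0)/\mu)\ge0$. Take $T=\lceil h^2\rceil$. The central limit theorem gives $\mathbb P(S_T\ge h)\ge\delta$.

If $0<\zeta<1$, then $\Lambda(t)=\log\mathbb E(\tilde A/\mu)^t$ is strictly convex and vanishes at $0$ and at $\zeta$. Thus $e^{\zeta S_T}$ is a probability density. Under the tilted law $\hat{\mathbb P}$, the increments have mean $v=\Lambda'(\zeta)>0$. Take $T=\lceil h/v\rceil$.

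The local limit theorem (Stone, 1965) applies to non-lattice increments of finite variance. It says that $\sqrt T\,\hat{\mathbb P}(S_T-Tv\in[y,y+1])$ tends to a positive constant, uniformly for bounded $y$. Hence

$$
\mathbb P(S_T\ge h)\ge e^{-\zeta(h+1)}\,\hat{\mathbb P}(h\le S_T\le h+1)\ge\delta n^{-\zeta}/\sqrt T .
$$

In both cases, (10) and (13) give

$$
\mathbb E\sqrt B\le1-\delta Tn^{-\zeta}/\log^2n .
$$

*Conclusion.* Apply this bound to $\lfloor L_0/T\rfloor$ consecutive blocks, and apply Lemma 3(i) to the remaining layers. Since $\log^2n\le K$,

$$
\mathbb E\big[\sqrt{Z_{L_0}};\ \text{layers }0,\dots,L_0\text{ are regular}\big]\le e^{-\delta K^5}.
$$

By Markov's inequality and (6), $Z_{L_0}\le e^{-\delta K^5}$ with probability tending to one. Finally, $X_{L_0}(j)\le W\lambda^{L_0}Z_{L_0}$ for every $j$. ∎

Next we bound the ungated path sums from below, at every retained unit.

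**Lemma 6:** *With probability tending to one, all weights in layers $1,\dots,L_0$ satisfy $n^{-8}\le\theta^2\le n$, and every unit $j$ of layer $L_0$ that holds a walk satisfies $Y_{L_0}(j)\ge\lambda_*^{L_0}n^{-9K^4}$.*

**Proof:** There are at most $n^3$ such weights, so the first claim follows from a union bound.

Let $l=L_0-K^4$. Apply Lemma 4 with $q=1$ to the first $L_0$ layers. With probability tending to one, $\sum_ik_i^{[l]}Y_l(i)\ge W\lambda_*^l/2$. Some occupied unit $i$, chosen using $\mathcal F_l$, then has $Y_l(i)\ge\lambda_*^l/2$.

It suffices to show that, with probability tending to one, every occupied unit $j$ of layer $L_0$ is reachable from $i$. Indeed, a connecting path gives $Y_{L_0}(j)\ge n^{-8K^4}Y_l(i)$.

Let $b_t$ count the walks whose position in layer $l+t$ is reachable from $i$. This number is nondecreasing in $t$. Set $\Phi_t=(W-b_t)/b_t$.

Suppose that layer $l+t$ is regular and that $b=b_t<W$. The counted walks occupy at least $b/K$ units, and the others occupy at least $(W-b)/K$ different units. Choose one walk from each occupied unit. Given $\mathcal F_{l+t}$, these walks take independent uniform steps.

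Each chosen uncounted walk meets a chosen counted walk with probability at least $1-(1-1/n)^{b/K}\ge b/(2nK)$. So $\Delta=b_{t+1}-b$ has conditional mean at least $b(W-b)/(2nK^2)$. By (6), restricting to the event that the next layer is regular loses at most half of this bound. On that event $b+\Delta\le Kb$, and therefore

$$
\Phi_t-\Phi_{t+1}=\frac{W\Delta}{b(b+\Delta)}\ge\frac{W\Delta}{Kb^2}.
$$

Since $W\ge n$, we obtain

$$
\mathbb E[\Phi_{t+1}\mid\mathcal F_{l+t}]\le\Big(1-\frac1{4K^3}\Big)\Phi_t .
$$

After $K^4$ steps, the expectation of $\Phi$ on the event that all these layers are regular is at most $We^{-K/4}$. If some walk is still uncounted, then $\Phi\ge1/W$. The probability of this is at most $W^2e^{-K/4}+o(1)=o(1)$. ∎

**Proof of Theorem 1(b):** Let $\mathcal G$ be generated by the walks, all magnitudes, and the gates of layers $1,\dots,L_0$. Average (2) over the later gates, and split each path at layer $L_0$. This gives

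$$
\mathbb E[2^L\Theta_r\mid\mathcal G]=\sum_j2^{L_0}X^{r}(j)H^r(j),\qquad \Pi_r=\sum_jY^{r}(j)H^r(j).
$$

The sums run over the occupied units of layer $L_0$. The quantities $X^r$ and $Y^r$ are $X_{L_0}$ and $Y_{L_0}$, with the factor from layer $r$ omitted when $r\le L_0$. The common factor $H^r(j)\ge0$ is the corresponding sum over paths from $j$ to the outputs.

The events in Lemmas 5 and 6 belong to $\mathcal G$. On their intersection, $X^r\le n^8X_{L_0}$ and $Y^r\ge Y_{L_0}/n$. Thus, simultaneously for all $r$,

$$
\mathbb E[2^L\Theta_r\mid\mathcal G]\le\varepsilon_n\Pi_r,\qquad \varepsilon_n=Wn^{9+9K^4}e^{-\delta K^5}.
$$

Since $\log n\le\sqrt K$, we have $\varepsilon_n\to0$. By (1), $\mathbb E[R\mid\mathcal G]\le\varepsilon_n$ on an event whose probability tends to one. Markov's inequality gives $R\to0$ in probability. ∎
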